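# The Sample Complexity of Sequencing from Samples under Random Utility Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much data is needed to rank products when the only information available is a log of random sequences and whether each led to a purchase. Customers follow an arbitrary random utility model and view a prefix of the sequence. The existing guarantee for this problem vanishes as the curvature approaches one, whereas we make no assumption on curvature. For $n$ products and $k$ positions, the number of samples necessary and sufficient for an approximation ratio $\rho\le 1-\epsilon$ is $\exp(\tilde\Theta(1+\min\{\sqrt{\rho k},\rho n^{1/3}\}))$. In particular, a nearly optimal ranking can always be learned from $n^{O(n^{1/3})}$ one-bit samples. We prove the corresponding bound for every set of patience levels, together with a dichotomy. If each customer views either boundedly many products or a constant fraction of them, polynomially many samples give ratio $1-\epsilon$. For any other set of patience levels, they give no constant ratio.

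## 1. Introduction

Submodular functions are a standard model for the value of a set of products, and products are usually shown in some order. *Sequential submodular maximization* (Asadpour et al. 2022) accounts for this order. Given a ground set $\Omega$ of $n$ items and submodular functions $f_1,\dots,f_k$, it asks for a sequence $\pi$ of $k$ items maximizing $F(\pi)=\sum_t f_t(\pi_{[t]})$, where $\pi_{[t]}$ is the set of the first $t$ items. In product ranking, a customer with *patience* $t$ looks at $\pi_{[t]}$, and $F(\pi)$ is the probability that a random customer buys.

A platform rarely knows these functions. Yuan and Tang (2024) therefore asked for a good sequence given only a log of random sequences and their outcomes. They assume that each $f_t$ has curvature $c$, meaning that the marginal value of an item never falls below $1-c$ times its individual value. From polynomially many samples they obtain the ratio
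$$\max\Big\{(1-c)^2,\ \alpha_{n,k}\frac{1-c}{1+c-c^2}\Big\}-o(1),\qquad\text{where }\alpha_{n,k}\le 1 .$$
This is at most $1-c$. In product ranking, however, $c$ is easily close to one, because a product adds little once the rest of a large catalog is on offer. The question behind their work thus remains: how long must the log be before it determines a nearly optimal ranking?

We answer this question for all random utility models, with arbitrary correlation between preferences and patience. Let $T$ be the set of possible patience levels, and define
$$d_\rho=1+\max_{t\in T}\ \min\Big\{\sqrt{\rho t},\ \frac{\rho^2n}{t}\Big\}. \tag{1}$$
Our contributions are as follows. Throughout, the upper bounds scale with the inverse square of the optimal purchase probability.

* **The tradeoff between samples and ratio** (Theorem 2). For every $\rho\le1-\epsilon$, the logarithm of the sample complexity is $d_\rho$, up to factors logarithmic in $n$. When all patience levels may occur, $d_\rho=\Theta(1+\min\{\sqrt{\rho k},\rho n^{1/3}\})$. For constant $\rho$, the hardest customers are those who view about $n^{2/3}$ products.
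* **When polynomially many samples suffice** (Theorem 3). If $\min\{t,n/t\}$ is bounded on $T$, they give ratio $1-\epsilon$. Otherwise they give no constant ratio. In particular, maximum coverage with $k=\Omega(n)$ can be solved to within $1-\epsilon$ from polynomially many uniform samples.
* **Mixed logit customers and running time** (Theorem 1). For all $n$, $k$ and $T$, polynomially many samples also give ratio $1-\epsilon$ for any mixture of logit segments whose purchase probabilities are bounded away from one. In all these polynomial cases, ratio $1/2-\epsilon$ is attained in polynomial time.

The algorithm moves from a uniformly random sequence toward a target sequence along a path on which the utility is a polynomial. The log reveals the first few coefficients of this polynomial. We design the path so that each customer's probability of not buying has the form $x^\alpha(1-x)^\beta$. This form lets us extrapolate almost all the way to the target.

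## 2. Related Work

Optimization from samples was introduced by Balkanski et al. (2017), who showed that polynomially many samples cannot give a ratio better than $n^{-1/5+o(1)}$ for coverage functions. Positive results have since used bounded curvature (Balkanski et al. 2016) or samples that reveal which elements are covered (Chen et al. 2020). Our samples carry one bit each. Our lower bound follows Balkanski et al. (2017) in hiding one good group of items behind a signed combination of coverage functions. We control the size of that combination by Markov's inequality and share it among the groups through random signs, which makes the bound tight.

With known functions, Ferreira et al. (2022) give a $1/2$-approximation for ranking with coverage functions. Asadpour et al. (2022) give a $(1-1/e)$-approximation for monotone submodular functions, the best possible in polynomial time unless P = NP. Yuan and Tang (2024) introduced the sampling model that we use. Their algorithm estimates the effect of one item at one position, and ours combines statistics of higher order.

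Square-root degree bounds for unions of events go back to Linial and Nisan (1990). Chierichetti et al. (2024) showed that slates of size $\Theta(\sqrt n)$ are necessary and sufficient to learn a random utility model approximately. Our task is optimization, and it turns out to need only statistics of order $n^{1/3}$. Our extrapolation rule is the Poisson-smoothed Good–Toulmin rule of Orlitsky et al. (2016). Related extrapolation problems arise in population recovery (Polyanskiy et al. 2017).

## 3. Preliminaries and Problem Formulation

A *sequence* consists of distinct items, and an *ordering* is a sequence of length $n$. If $\pi$ has fewer than $t$ items, $\pi_{[t]}$ is the set of all of them. We assume that $n$ is sufficiently large, and "with high probability" means with probability at least $1-e^{-n}$.

We use two facts from Hoeffding (1963). His tail inequality for bounded variables also holds for sampling without replacement. Moreover, if $X$ is hypergeometric or a sum of independent Bernoulli variables, then
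$$\mathbb E[y^X]\le \exp\big((y-1)\mathbb E[X]\big)\qquad\text{for all }y>0. \tag{2}$$

### 3.1 Utility Function

In a random utility model, a customer buys if some product she views has higher utility than her outside option. We therefore describe a *customer* by a pair $(t,A)$, where $t\in T\subseteq\{1,\dots,k\}$ is her patience and $A\subseteq\Omega$ is the set of products she would accept. A *population* is any distribution over customers. It defines
$$f_j(S)=\Pr[t=j,\ A\cap S\ne\emptyset],\qquad F(\pi)=\sum_{j=1}^k f_j(\pi_{[j]})=\Pr[A\cap\pi_{[t]}\neq\emptyset].$$
The $f_j$ are coverage functions, and every tuple of coverage functions arises in this way after scaling. Positions after $k$ do not affect $F$. Let $\pi^*$ be an optimal ordering and let $\mathrm{OPT}=F(\pi^*)>0$.

For $D\ge1$, a population is *$D$-tame* if it is a mixture of any number of segments of the following kinds:

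1. a customer with $t\le D^2$;
2. a customer with $t\ge n/D$;
3. a logit segment with some patience $t$ and weights $v_i\ge0$, in which any $t$ items have total weight at most $D$.

A logit segment buys from a viewed set $S$ with probability $v(S)/(1+v(S))$, where $v(S)=\sum_{i\in S}v_i$. We represent it by $A=\{i:\xi_i<v_i\xi_0\}$, where $\xi_0$ and the $\xi_i$ are independent standard exponential variables. By the first two kinds alone, *every* population is $D$-tame for
$$D=\max_{t\in T}\min\{\sqrt t,n/t\}\le\min\{\sqrt k,n^{1/3}\}. \tag{3}$$

### 3.2 Problem Formulation

Samples are drawn independently from the two-stage uniform distribution of Yuan and Tang (2024). A length is chosen uniformly from $\{1,\dots,k\}$, and a uniformly random sequence $\omega$ of that length is shown to a fresh customer. We observe $\omega$ and a bit $\phi$ indicating a purchase. Our algorithms use only that $\phi\in[0,1]$ has conditional mean $F(\omega)$, so they also accept exact values.

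Given $n$, $k$ and $T$, let $N_\rho$ be the least positive number of samples from which some algorithm returns a sequence $\pi^\diamond$ with $\mathbb E[F(\pi^\diamond)]\ge\rho\,\mathrm{OPT}$, for every population with $\mathrm{OPT}\ge1/2$. Some lower bound on OPT is needed in order to see any purchase, and we state the dependence of our algorithms on OPT explicitly. As in Balkanski et al. (2017), the definition does not restrict running time.

## 4. Algorithm Design

We first describe an estimator and then apply it in two ways. The first gives ratios close to one, and the second gives small ratios from fewer samples.

**Switching schemes.** Fix a length $k'$, with either $k'\le k$ or $k'=n$. A *scheme of width $b$* has a random seed $\gamma$. To each seed and each sequence $\pi$ of length $k'$, it assigns a second sequence $\pi'$ and a partition of the positions into $M=M(\pi,\gamma)$ blocks of size at most $b$. For a set $I$ of blocks, let $\pi^I$ agree with $\pi'$ on the blocks in $I$ and with $\pi$ elsewhere. We require every $\pi^I$ to have distinct items.

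Let $\pi$ be uniform and independent of $\gamma$, and switch each block independently with probability $x$. The expected utility is the polynomial
$$Q(x)=\mathbb E_{\pi,\gamma}\sum_I x^{|I|}(1-x)^{M-|I|}F(\pi^I).$$
We want to estimate $Q(z)$ for a given $z\in(0,1)$. Choose $\lambda\ge1$ and a degree $d$. For a polynomial $p(x)=\sum_jp_jx^j$, define
$$\Lambda p=\sum_{j=0}^d w_j\,p_j\,z^j,\qquad w_j=\Pr[\mathrm{Poisson}(\lambda)\ge j].$$
Set
$$K(\omega,\gamma)=\sum_{(\pi,I):\ |I|\le d,\ \pi^I=\omega}\Lambda\big[x^{|I|}(1-x)^{M(\pi,\gamma)-|I|}\big].$$
Out of $N$ samples, keep those of length $k'$. If $k'=n$, keep those of length $k$ instead and append the missing items in uniformly random order. Give each kept sample an independent seed $\gamma_i$. Our estimate is
$$\widehat Q=\frac kN\sum_{i\text{ kept}}K(\omega_i,\gamma_i)\,\phi_i. \tag{4}$$
Lemma 6 in the appendix shows that $\widehat Q$ is concentrated around $\Lambda Q$.

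**The cycle scheme.** Fix an integer $\ell$ and a target ordering $\sigma$, and take $k'=n$. Switching single positions from $\pi$ to $\sigma$ would repeat items, so we switch pieces of cycles.

The seed is a uniformly random linear order on $\Omega$. Let $\tau$ be the permutation of $\Omega$ with $\tau(\sigma_s)=\pi_s$ for all $s$. Write each cycle of $\tau$ starting from its first item in the seed order. A cycle with fewer than $\ell$ items is a single *arc*. Any other cycle is cut into consecutive arcs of length $\ell$, with the remainder added to the last arc. On each arc $(i_1,\dots,i_j)$, define
$$\tau'(i_1)=\tau(i_j),\qquad \tau'(i_u)=i_u\quad(2\le u\le j).$$
Both $\tau$ and $\tau'$ map the arc onto $\{i_2,\dots,i_j,\tau(i_j)\}$. Hence using $\tau'$ on some arcs and $\tau$ on the others always gives a permutation. We take $\pi'=\tau'(\sigma)$, and each block is the set of positions that one arc occupies in $\sigma$. This is a scheme of width $b=2\ell$.

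Let $\theta$ be the random permutation that uses $\tau'$ on each arc independently with probability $z$, and $\tau$ otherwise. Since $\tau$ is uniform, the law of $\theta$ does not depend on $\sigma$. Write $Q_\sigma$ for the polynomial of the scheme, and put
$$G(\sigma)=Q_\sigma(z)=\mathbb E[F(\theta(\sigma))].$$
Let $\widehat G(\sigma)$ be the estimate (4).

> **Algorithm 1** (parameters $\epsilon$, $D$)
> 1. Set $\ell=\lceil1/\epsilon\rceil$, $b=2\ell$, $z=1-\epsilon$, $\lambda=\frac2\epsilon\ln\frac4{\epsilon^2}$ and $d=\lceil48\lambda bD\rceil$.
> 2. Find an ordering $\sigma$ that maximizes $\widehat G$.
> 3. Draw a fresh $\theta$ and return the first $k$ items of $\theta(\sigma)$.

The *local search version* uses $\lambda=\frac2\epsilon\ln(24000\,bD^2/\epsilon^3)$ and changes Step 2. It starts from any ordering and performs $\lceil k\ln(1/\epsilon)\rceil$ steps. Each step moves to the best ordering, according to $\widehat G$, among the current one and those obtained from it by one transposition.

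**The pool scheme.** Fix an integer $L\ge2$ and take $k'=\min\{k,\lfloor n/2\rfloor\}$. A *pool* $P=(P_1,\dots,P_{k'})$ consists of disjoint sets of at most $L$ items. Write $P_{[t]}=\bigcup_{s\le\min\{t,k'\}}P_s$.

The seed gives each position $s$ an independent uniform number in $\{1,\dots,L\}$. The item of $P_s$ with that index, in a fixed order, is the *nominee* of $s$ if it exists. We let $\pi'_s$ be the nominee if it exists and does not occur in $\pi$, and $\pi'_s=\pi_s$ otherwise. Each position is its own block, so $b=1$. With $z=1/L$, let $\Phi(P)=Q(z)$, and let $\widehat\Phi(P)$ be the estimate (4).

Each sequence $o$ of length $k'$ defines a *successor* of $P$. For every $s$ with $o_s\notin P_{[s]}$, the successor puts $o_s$ into $P_s$ and removes it from any later set. Each $P_s$ gains at most one item, and each $P_{[t]}$ can only grow.

> **Algorithm 2** (parameters $L$, $D$)
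> 1. Set $z=1/L$, $\lambda=4\ln(1800\,nL^2)$ and $d=\lceil24\lambda D\rceil$. Let $P^0$ be the empty pool.
> 2. For $j=1,\dots,L$, let $P^j$ be the successor of $P^{j-1}$ that maximizes $\widehat\Phi$.
> 3. With probability $1/2$, return a uniformly random sequence of length $k$. Otherwise draw a fresh seed, put the nominees of $P^L$ in their positions, fill the other positions with unused items, and return this sequence.

## 5. Performance Analysis

We analyze the two algorithms, prove two lower bounds, and then combine the results. The first lemma applies to every scheme. Put
$$\eta=\frac4{1-z}\,e^{-\lambda(1-z)/2}.$$

**Lemma 1.** *Fix a scheme of width $b$, a sequence $\pi$, a seed and a customer $(t,A)$. Let $g(x)$ be the probability that she does not buy when each block is switched with probability $x$. Let $X=|A\cap\pi_{[t]}|$ and $Y=|A\cap\pi'_{[t]}|$. If $0<r<1$ and $d\ge6\lambda z/r$, then*
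$$|g(z)-\Lambda g|\le\mathbf 1[X+Y\ge1]\Big(\eta\,z^{X/(2b)}+2^{-d}\,r^{X/b}(1+r)^Y\Big).$$

*Proof:* Let $\alpha$ count the blocks containing a position $s\le t$ with $\pi_s\in A$. Let $\beta$ count those containing a position $s\le t$ with $\pi'_s\in A$. Then $\alpha\ge X/b$ and $\beta\le Y$.

If some block is counted by both, then $g\equiv0$. If $X=Y=0$, then $g\equiv1$. In these cases the error is zero, since $w_0=1$. Otherwise she fails to buy exactly when all blocks of the first kind are switched and no block of the second kind is. Thus $g(x)=x^\alpha(1-x)^\beta$, and Lemma 7 in the appendix gives the bound. $\Box$

Since $Q=1-\mathbb E[g]$ and $\Lambda1=1$, the bias $\Lambda Q-Q(z)$ equals $\mathbb E[g(z)-\Lambda g]$.

### 5.1 Nearly Optimal Sequences

In the cycle scheme, $\tau'$ moves only first items of arcs of length at least $\ell$, so it moves at most $n/\ell$ items. The construction is invariant under relabeling the items. Hence $\theta$ fixes each item with probability at least $z(1-1/\ell)\ge1-2\epsilon$. A customer who accepts an item of $\sigma_{[t]}$ still buys if $\theta$ fixes that item, so
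$$G(\sigma)\ge(1-2\epsilon)F(\sigma). \tag{5}$$

Let $\mathcal E(\sigma)=\Lambda Q_\sigma-G(\sigma)$. For $s\le k$, let $\sigma^s$ be obtained from $\sigma$ by transposing $\sigma_s$ and $\pi^*_s$ if $\pi^*_s\notin\sigma_{[s]}$, and let $\sigma^s=\sigma$ otherwise. Then $\sigma^s_{[t]}$ is either $\sigma_{[t]}$ or $(\sigma_{[t]}\setminus\{\sigma_s\})\cup\{\pi^*_s\}$, and the two can differ only if $s\le t$.

**Lemma 2.** *Assume that the population is $D$-tame and $0<\epsilon\le1/4$. For every ordering $\sigma$:*

*(a) in both versions of Algorithm 1, $|\mathcal E(\sigma)|\le3\epsilon\,\mathrm{OPT}$;*

*(b) in the local search version, $\sum_{s=1}^k|\mathcal E(\sigma^s)-\mathcal E(\sigma)|\le2\epsilon\,\mathrm{OPT}$.*

*Proof:* Use the same $\tau$ and seed for all targets, and consider the four orderings $\tau(\sigma)$, $\tau'(\sigma)$, $\tau(\pi^*)$ and $\tau'(\pi^*)$. For a random customer $(t,A)$, let $h$ count the items of $A$ that occur among the first $t$ positions of at least one of them. Let $X=|A\cap\tau(\sigma)_{[t]}|$.

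Take $r=1/(8bD)$, so that $r\le1/e$ and $d\ge6\lambda z/r$. Lemma 8 in the appendix, with $\delta=1/b$, gives
$$2^{-d}\,\mathbb E\big[he^{rh-X/b}\big]\le2^{-d}\cdot120\,bD^2e^D\,\mathrm{OPT}\le\frac{\epsilon}{30}\mathrm{OPT}. \tag{6}$$
The last inequality holds because $2^{-d}\le e^{-33bD}$, $bD^2e^D\le e^{3bD}$ and $bD\ge2/\epsilon\geq 8$.

(a) The event $X+Y\ge1$ means that the customer buys from $\tau(\sigma)$ or from $\tau'(\sigma)$. It has probability at most $2\,\mathrm{OPT}$, and it implies $h\ge1$. Also $Y\le h$ and $\eta\le\epsilon$. The claim now follows from Lemma 1 and (6).

(b) The customer's polynomials $g$ for the targets $\sigma$ and $\sigma^s$ coincide unless $s\le t$ and one of the four orderings has an item of $A$ at position $s$. There are at most $4h$ such positions. For each of these targets, the first count in Lemma 1 is at least $X-1$ and the second is at most $h$. Bounding each difference by the sum of two errors gives
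$$\sum_s|\mathcal E(\sigma^s)-\mathcal E(\sigma)|\le8e\,\mathbb E\Big[\eta\,he^{-\epsilon X/(2b)}+2^{-d}he^{rh-X/b}\Big].$$
Apply Lemma 8 to the first term, with $r=0$ and $\delta=\epsilon/(2b)$, and apply (6) to the second. The result is at most $24\,(240\,\eta bD^2/\epsilon+\epsilon/30)\,\mathrm{OPT}$. Since $\eta=\epsilon^2/(6000\,bD^2)$, this is at most $2\epsilon\,\mathrm{OPT}$. $\Box$

**Theorem 1.** *Assume that the population is $D$-tame and $0<\epsilon\le1/4$. Given $n^{O(D\epsilon^{-3}\log(1/\epsilon))}\,\mathrm{OPT}^{-2}$ samples, with high probability Algorithm 1 satisfies*
$$\mathbb E_\theta[F(\pi^\diamond)]\ge(1-10\epsilon)\,\mathrm{OPT}.$$
*The local search version achieves $(1/2-12\epsilon)\,\mathrm{OPT}$ in the same sense, with $n^{O(D\epsilon^{-3}\log(D/\epsilon))}\,\mathrm{OPT}^{-2}$ samples and running time.*

*Proof:* By Lemma 6, with high probability $|\widehat G(\sigma)-\Lambda Q_\sigma|\le\epsilon\,\mathrm{OPT}/k$ for all $\sigma$. Lemma 2(a) then gives $|\widehat G-G|\le4\epsilon\,\mathrm{OPT}$ everywhere. The expected utility of the output is $G(\sigma)$ for the chosen $\sigma$. If $\sigma$ maximizes $\widehat G$, this is at least $G(\pi^*)-8\epsilon\,\mathrm{OPT}$, and (5) proves the first claim.

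For the second claim we adapt the exchange argument of Fisher et al. (1978). Observe that $G$ is itself the utility function of a population, namely that of the customers $(t,\theta^{-1}(A))$. A customer who buys from $\pi^*$ but not from $\sigma$ buys from some $\sigma^s$. A customer who accepts $\sigma_u$ for some $u\le t$ buys from every $\sigma^s$ with $s\ne u$. Therefore
$$\sum_{s=1}^k\big(G(\sigma^s)-G(\sigma)\big)\ge G(\pi^*)-2G(\sigma).$$
Replacing $G$ by $\widehat G$ on the left costs at most $4\epsilon\,\mathrm{OPT}$, by Lemma 2(b) and the sampling accuracy. Together with (5), this gives
$$\sum_{s=1}^k\big(\widehat G(\sigma^s)-\widehat G(\sigma)\big)\ge2\Gamma,\qquad\text{where }\Gamma=(1/2-7\epsilon)\,\mathrm{OPT}-\widehat G(\sigma).$$
The gap $\Gamma$ starts below OPT and never increases. While it is positive, each step reduces it by at least $\Gamma/k$. At the end $\Gamma\le\epsilon\,\mathrm{OPT}$, so $G(\sigma)\ge(1/2-12\epsilon)\,\mathrm{OPT}$. The running time follows from Lemma 6. $\Box$

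### 5.2 Small Approximation Ratios

**Lemma 3.** *Assume that $2\le L\le n$, $D\ge1$, and every $t\in T$ satisfies $t\le LD^2$ or $t\ge n/(L^2D)$. Given $n^{O(D\log n)}\,\mathrm{OPT}^{-2}$ samples, with high probability the output of Algorithm 2 has expected utility at least $\mathrm{OPT}/(200L)$.*

*Proof:* Put $q=1/L^2$.

*Accuracy of the estimates.* Fix a pool and a customer with $m=|A|\ge1$. Let $t'=\min\{t,k'\}$, and take $r=1/(4LD)$ in Lemma 1. Let $Y'$ count the nominees in $A$ among the first $t'$ positions. It is a sum of independent Bernoulli variables, is independent of $X$, and has mean at most $\min\{t,m/L\}$. Since $Y\le X+Y'$ and $r(1+r)\le1/2$, inequality (2) gives
$$\mathbb E\big[r^X(1+r)^Y\big]\le\exp\Big(-\frac{mt'}{2n}+r\min\{t,m/L\}\Big).$$
If $t\le LD^2$, this is at most $e^{D/4}$. Otherwise $t'\ge n/(L^2D)$, so $rm/L\le mt'/(4n)$ and the expression is at most $1$.

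The customer's expected error is thus at most $\eta+2^{-d}e^{D/4}\le9e^{-\lambda/4}$. Showing a random item first proves that $\Pr[A\ne\emptyset]\le n\,\mathrm{OPT}$. Hence the bias is at most $q\,\mathrm{OPT}/200$. By Lemma 6, with high probability
$$|\widehat\Phi(P)-\Phi(P)|\le q\,\mathrm{OPT}/100\qquad\text{for all pools }P. \tag{7}$$

*A monotone approximation of $\Phi$.* Given the customer and $\pi$, let $a_s=|(A\cap P_s)\setminus\pi|$ for $s\le t'$. Put $\psi=1$ if $X\ge1$, and $\psi=1-(1-q)^{\sum_sa_s}$ otherwise. Let $\Psi(P)=\mathbb E[\psi]$. Passing to a successor never decreases $\psi$.

If $X\ge1$, the true purchase probability lies in $[1-1/L,1]$. If $X=0$, it equals $1-\prod_s(1-qa_s)$. Since $a_s\le L$, we have
$$(1-1/L)\,qa_s\le1-(1-q)^{a_s}\le qa_s .$$
Scaling the probabilities of independent events by a factor in $[0,1]$ retains at least that fraction of the probability of their union. It follows that
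$$\Phi\ge(1-1/L)\Psi\qquad\text{and}\qquad\Psi\ge(1-1/L)\Phi. \tag{8}$$

*Progress.* Let $F_0$ and $F_1$ be the expected utilities of the two alternatives in Step 3. Suppose, for a contradiction, that $F_0+F_1<\mathrm{OPT}/(100L)$. With $\bar a=|A\cap P^L_{[t]}|$, we have $F_1\ge\mathbb E[1-e^{-\bar a/L}]$. Since $e^{-1/L}\le1-1/(2L)\le1-q$, it follows that
$$\Pr[\bar a\ge1]\le2LF_1\le0.02\,\mathrm{OPT},\qquad\Psi(P^j)\le F_0+F_1<\frac{\mathrm{OPT}}{100L}\quad(0\le j\le L). \tag{9}$$

A customer with $t>k'$ has $t>n/2$, so such customers with $A\ne\emptyset$ have mass at most $2F_0$. Consider the customers who buy from $\pi^*$ and have $t\le k'$ and $\bar a=0$. Their mass is at least $0.98\,\mathrm{OPT}-2F_0$. For each of them, fix an item of $A\cap\pi^*_{[t]}$. It is absent from $\pi$ with probability at least $1/2$.

For $j<L$, let $P^*$ be the successor of $P^j$ defined by the first $k'$ items of $\pi^*$. Whenever the fixed item is absent and $X=0$, passing to $P^*$ raises $\psi$ from $0$ to at least $q$. Since $\Pr[X\ge1]\le F_0\le\mathrm{OPT}/200$,
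$$\Psi(P^*)-\Psi(P^j)\ge q\,(0.49\,\mathrm{OPT}-2F_0)\ge0.48\,q\,\mathrm{OPT}.$$
By (7), (8), (9) and the choice of $P^{j+1}$,
$$\Psi(P^{j+1})\ge(1-1/L)^2\,\Psi(P^*)-0.02\,q\,\mathrm{OPT}\ge\Psi(P^j)+(0.12-0.02-0.02)\,q\,\mathrm{OPT}.$$
Hence $\Psi(P^L)\ge0.08\,\mathrm{OPT}/L$, which contradicts (9). $\Box$

### 5.3 Lower Bounds

Both lower bounds use the following setting. All customers have the same patience $t\in T$, so a population is described by its purchase probabilities on sets of size at most $t$. Choose disjoint groups $U_1,\dots,U_L$ of $t$ items uniformly at random, and let $U$ be their union. Choose a hidden index $l\in\{1,\dots,L\}$ uniformly.

We construct populations $f^{(l)}$ and a $[0,1]$-valued function $f^{(0)}$ that depends on the groups but not on $l$. For every fixed set $S$ with $|S|\le t$, they will satisfy
$$f^{(l)}(U_l)\ge\frac12,\qquad\frac1L\sum_{l=1}^Lf^{(l)}(S)\le\frac\rho4,\qquad\mathbb E\big|f^{(l)}(S)-f^{(0)}(S)\big|\le\nu. \tag{10}$$
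The first two conditions hold for all groups, and the expectation is over the groups and $l$.

Couple $N$ samples from $f^{(l)}$ with $N$ samples from $f^{(0)}$, using the same sequences, so that they differ with probability at most $N\nu$. On samples from $f^{(0)}$, the output of an algorithm is independent of $l$ given the groups. Its expected utility on the true samples is therefore at most $\rho/4+N\nu$. Since $\mathrm{OPT}\ge1/2$, we obtain
$$N_\rho\ge\rho/(4\nu). \tag{11}$$

Markov's inequality for polynomials states that $|p'(1)|\le2d^2\max_{[0,1]}|p|$ when $\deg p\le d$. By duality, there are finitely many nodes $y_i\in[0,1]$ and real weights $c_i$ with
$$\sum_i|c_i|\le2d^2,\qquad\sum_ic_i\,p(y_i)=p'(1)\quad\text{whenever }\deg p\le d. \tag{12}$$
In particular, $\sum_ic_i=0$. Finally, let $\chi\in\{-1,1\}^L$ be uniform, and let $H$ be the union of the groups $U_j$ with $\chi_j=1$.

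**Lemma 4.** *For every $t\in T$ and $0<\rho\le1$,*
$$N_\rho\ge\frac1{16n^2}\exp\Big(\frac1{800}\min\Big\{\sqrt{\rho t},\frac{\rho^2n}t\Big\}\Big).$$
*Moreover, if $\rho$ and $\delta>0$ are fixed and $64/\rho\le t\le n^{2/3-\delta}$, then $N_\rho\ge n^{\delta\sqrt{\rho t}/8-2}$.*

*Proof:* We may assume that the minimum is at least $8$, since otherwise the first bound is below one. Take $L=\lceil4/\rho\rceil\le5/\rho$ and $d=\lfloor\sqrt{\rho t}/4\rfloor\ge\sqrt{\rho t}/8$. Then $Lt\le n$ and $\rho\ge1/n$. The population $f^{(l)}$ has three parts.

* A mass of $1/2$ accepts a single uniformly random item of $U_l$.
* For each $\chi$ and $i$, a mass of $2^{-L}(|c_i|+\chi_lc_i)/t$ accepts each item of $H$ independently with probability $1-y_i$.
* The remaining customers accept nothing.

The second part has total mass at most $2d^2/t\le\rho/8$. The first two conditions in (10) follow.

With $J=|S\cap H|$, let $f^{(0)}(S)=\frac1t\mathbb E_\chi\sum_i|c_i|(1-y_i^J)$. Since $\mathbb E_\chi[\chi_lJ]=|S\cap U_l|/2$, we have
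$$f^{(l)}(S)-f^{(0)}(S)=\frac1t\,\mathbb E_\chi\Big[\chi_l\Big(J-\sum_ic_iy_i^J\Big)\Big]. \tag{13}$$

Let $Z$ be a sum of $J$ independent random signs, and let $C_j$ be the Chebyshev polynomial of degree $j$. We use the identity $y^J=\mathbb E_Z[C_{|Z|}(y)]$, which follows by writing $y=\cos\vartheta$ (see Sachdeva and Vishnoi 2014). It gives
$$J-\sum_ic_iy_i^J=\mathbb E_Z\Big[Z^2-\sum_ic_iC_{|Z|}(y_i)\Big].$$
Since $C_j'(1)=j^2$, the expression inside vanishes when $|Z|\le d$, by (12). It is always at most $t^2+2d^2\le2t^2$ in absolute value. Thus $\mathbb E|f^{(l)}(S)-f^{(0)}(S)|\le2t\Pr[|Z|>d]$.

Now $J\le|S\cap U|$, which is hypergeometric with mean at most $\mu=Lt^2/n$. By (2), for every $u\ge0$,
$$\Pr[|Z|>d]\le2\exp\big(-ud+\mu(\cosh u-1)\big).$$
Take $u=\min\{1,d/\mu\}$ and use $\cosh u-1\le0.6u^2$. Then (10) holds with $\nu=4t\exp(-0.4\min\{d,d^2/\mu\})$. Since $d^2/\mu\ge\rho^2n/(320t)$, inequality (11) proves the first claim.

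In the setting of the second claim, $e\mu/d=O(t^{3/2}/n)$, which is at most $n^{-\delta}$ for large $n$. Taking $u=\ln(d/\mu)$ gives $\nu=4t(e\mu/d)^d\le4t\,n^{-\delta d}$, and (11) applies again. $\Box$

Lemma 4 does not exclude polynomially many samples when $n/t$ grows very slowly. The next lemma covers that range.

**Lemma 5.** *For every fixed $\rho\in(0,1]$ and integer $d\ge1$, there is a constant $C$ such that $N_\rho\ge t^{d/2}/C$ whenever $t\in T$ and $t\le n/C$.*

*Proof:* Take $L=\lceil8/\rho\rceil$ and $m=\lceil32Ld^2/\rho\rceil$, and assume $t\le\rho n/(8m)$. The population $f^{(l)}$ again has three parts.

* A mass of $1/2$ accepts one uniform item of $U_l$ and $m-1$ uniform items of $\Omega$, all drawn independently.
* For each $\chi$ and $i$, a mass of $2^{-L}(|c_i|+\chi_lc_i)L/m$ accepts the results of $m$ independent draws. Each draw is uniform in $H$ with probability $(1-y_i)|H|/(Lt)$, and uniform in $\Omega$ otherwise.
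* The remaining customers accept nothing.

Clearly $f^{(l)}(U_l)\ge1/2$. The average of $f^{(l)}(S)$ over $l$ is at most $\frac1{2L}+\frac{mt}{2n}+\frac{2Ld^2}m\le\frac\rho4$.

Put $a=|S|/n$, $\Delta=(|S\cap H|-a|H|)/(Lt)$ and $p(y)=(1-a-(1-y)\Delta)^m$. A customer of the second kind buys with probability $1-p(y_i)$. The first kind contributes
$$\frac{1-(1-a)^m}2+\frac{(1-a)^{m-1}}2\Big(\frac{|S\cap U_l|}t-a\Big)=\frac{1-(1-a)^m}2+\frac Lm\,\mathbb E_\chi[\chi_l\,p'(1)].$$
Let $f^{(0)}(S)=\frac12(1-(1-a)^m)+\frac Lm\mathbb E_\chi\sum_i|c_i|(1-p(y_i))$. Then
$$f^{(l)}(S)-f^{(0)}(S)=\frac Lm\,\mathbb E_\chi\Big[\chi_l\Big(p'(1)-\sum_ic_ip(y_i)\Big)\Big].$$

Expand $p$ in powers of $1-y$. The terms of degree at most $d$ cancel by (12). The other terms have zero derivative at $1$, and their sum is at most $2^m|\Delta|^{d+1}$ in absolute value on $[0,1]$, because $|\Delta|\le1$. For fixed $S$ and $\chi$, the variable $|S\cap H|$ is hypergeometric with mean $a|H|$ and at most $t$ draws. Hoeffding's inequality gives $\mathbb E|\Delta|^{d+1}=O(t^{-(d+1)/2})$. The claim follows from (11). $\Box$

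### 5.4 The Sample Complexity

We now combine the upper and lower bounds. Recall $d_\rho$ from (1).

**Theorem 2.** *Fix $\epsilon>0$. For all $k\le n$, all nonempty $T\subseteq\{1,\dots,k\}$ and all $0<\rho\le1-\epsilon$,*
$$\frac{d_\rho}{800}-O(\log n)\ \le\ \ln N_\rho\ \le\ O(d_\rho\log^2n).$$
*For constant $\rho$, the upper bound is $O(d_\rho\log n)$. If $T=\{1,\dots,k\}$, then $d_\rho=\Theta(1+\min\{\sqrt{\rho k},\rho n^{1/3}\})$. If in addition $\rho$ and $\delta>0$ are fixed, $k$ is sufficiently large and $k\le n^{2/3-\delta}$, then $N_\rho=n^{\Theta(\sqrt k)}$.*

*Proof:* The lower bounds are Lemma 4. Theorem 1, applied with $\epsilon/20$ and the value of $D$ in (3), gives $\ln N_\rho=O(d_1\log n)$. Since $d_1\le d_\rho/\rho^2$, this proves the upper bounds for constant $\rho$ and for all $\rho>1/800$.

For $1/n\le\rho\le1/800$, apply Lemma 3 with $L=\lfloor1/(400\rho)\rfloor$. Its hypothesis holds with some $D=O(d_\rho)$, and it gives ratio at least $2\rho$ with high probability. For $\rho<1/n$, a random sequence suffices.

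Finally, the two terms of the minimum in (1) are equal at $t=\rho n^{2/3}$, where their value is $\rho n^{1/3}$. $\Box$

**Theorem 3.** *Let $k$ and $T$ depend on $n$. If $\max_{t\in T}\min\{t,n/t\}$ is bounded, then $N_{1-\epsilon}$ is polynomial in $n$ for every fixed $\epsilon>0$. Otherwise there is no fixed $\rho>0$ for which $N_\rho$ is bounded by a polynomial.*

*Proof:* The first claim follows from Theorem 1 and (3). In the second case there is a subsequence of values of $n$, with levels $t\in T$, along which $t\to\infty$ and $n/t\to\infty$. Where $t\le\sqrt n$, Lemma 4 with $\delta=1/6$ gives $N_\rho\ge n^{\omega(1)}$. Where $t>\sqrt n$, Lemma 5 gives $N_\rho=\Omega(n^{d/4})$ for every fixed $d$. $\Box$

### 5.5 Discussions

We close with four remarks.

First, a different experiment would not help. The conditions in (10) hold for every fixed $S$, so the lower bounds apply to any sampling distribution chosen in advance. For $T=\{1,\dots,k\}$, exact values would not help either. By (12) and (13), $f^{(l)}(S)=f^{(0)}(S)$ unless $|S\cap U|>d$. With $t=\min\{k,\lfloor\rho n^{2/3}/50\rfloor\}$, this event has probability at most $(e\mu/d)^d\le2^{-d}$.

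Second, the upper bounds fail for general submodular functions. Let $k=pn$ for a small constant $p$, and hide a random set $W$ of size $k$ inside a known set $U$ of size $\sqrt p\,n$. Let the only nonzero function be
$$f_k(S)=\frac1k\Big(|S\cap W|+\min\big\{|S\cap(U\setminus W)|,\ 2\sqrt p\,k\big\}\Big).$$
Except with probability $e^{-\Omega(n)}$, a sample has value $|S\cap U|/k$ and reveals nothing about $W$. A set chosen independently of $W$ has expected value at most $3\sqrt p$, while the optimum is $1$. Thus ratio $4\sqrt p$ needs $e^{\Omega(n)}$ samples, in a regime where random utility models need only polynomially many.

Third, for logit segments bounded curvature costs nothing in the ratio. Suppose a segment has curvature $c<1$, total weight $V$, and at least two items of positive weight. For the lightest such item $i$,
$$1-c\le\frac{1+v_i}{(1+V)(1+V-v_i)}\le\frac1{1+V}.$$
Every mixture of such segments is therefore $\frac1{1-c}$-tame, and Theorem 1 gives ratio $1-\epsilon$ from polynomially many samples.

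Fourth, some gaps remain. The exponent in Theorem 2 is determined only up to logarithmic factors in general. The degrees of our polynomial bounds are large, and we have not optimized the polynomial-time ratio $1/2$.

## 6. Appendix

**Lemma 6.** *Consider at most $(n+1)^n$ schemes of width $b$, with a common length and seed distribution. If $N\ge2n^5(n+1)^{8bd}/\zeta^2$, then with high probability $|\widehat Q-\Lambda Q|\le\zeta$ for all of them. For the two schemes of Section 4, each $\widehat Q$ can be computed in time $N\cdot n^{O(bd)}$.*

*Proof:* Both $\omega$ and $\pi$ are uniform on the sequences of length $k'$. Exchanging the sums over them gives
$$\mathbb E_{\omega,\gamma}[K(\omega,\gamma)F(\omega)]=\mathbb E_{\pi,\gamma}\sum_{|I|\le d}\Lambda\big[x^{|I|}(1-x)^{M-|I|}\big]F(\pi^I)=\Lambda Q,$$
because $\Lambda$ vanishes on multiples of $x^{d+1}$. A sample is kept with probability $1/k$, so $\mathbb E[\widehat Q]=\Lambda Q$.

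A sequence $\pi$ that contributes to $K(\omega,\gamma)$ differs from $\omega$ in at most $bd$ positions. There are at most $(n+1)^{2bd}$ such sequences, and at most $(n+1)^d$ sets $I$ for each. Enumerating them gives the running time. Each term has absolute value at most $\sum_{j\le d}\binom nj\le(n+1)^d$, so $|K|\le(n+1)^{4bd}$. By Hoeffding's inequality, each estimate fails with probability at most $2e^{-n^3}$. A union bound completes the proof. $\Box$

**Lemma 7.** *Let $g(x)=x^\alpha(1-x)^\beta$ for integers $\alpha,\beta\ge0$. If $0<r<1$ and $d\ge6\lambda z/r$, then*
$$|g(z)-\Lambda g|\le\eta\,z^{\alpha/2}+2^{-d}r^\alpha(1+r)^\beta.$$

*Proof:* Write $g(x)=\sum_jg_jx^j$ and $B(v)=\sum_jg_jv^j/j!$. For $\alpha=0$, the function $B$ is the Laguerre polynomial of degree $\beta$, which satisfies $|B(v)|\le e^{v/2}$ for $v\ge0$ (Szegő 1975, (7.21.3)). Multiplying $g$ by $x$ replaces $B(v)$ by $\int_0^vB$. Induction on $\alpha$ therefore gives
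$$|B(v)|\le z^{\alpha/2}e^{v/\sqrt z}\qquad(v\ge0).$$

The Poisson distribution satisfies $1-w_j=\int_\lambda^\infty e^{-u}\frac{u^j}{j!}\,du-e^{-\lambda}\frac{\lambda^j}{j!}$. With $a=1-\sqrt z\ge(1-z)/2$, we obtain
$$\Big|\sum_j(1-w_j)g_jz^j\Big|=\Big|\int_\lambda^\infty e^{-u}B(uz)\,du-e^{-\lambda}B(\lambda z)\Big|\le z^{\alpha/2}e^{-\lambda a}\Big(\frac1a+1\Big)\le\eta\,z^{\alpha/2}.$$

It remains to bound the terms with $j>d$. We have $|g_j|r^j\le r^\alpha(1+r)^\beta$ and $w_j\le\lambda^j/j!\le(e\lambda/j)^j$. Hence
$$\sum_{j>d}w_j|g_j|z^j\le r^\alpha(1+r)^\beta\sum_{j>d}\Big(\frac{e\lambda z}{rj}\Big)^j\le2^{-d}r^\alpha(1+r)^\beta.\qquad\Box$$

**Lemma 8.** *Let $(t,A)$ be drawn from a $D$-tame population. Let $\pi^1,\dots,\pi^4$ be random orderings, jointly independent of the customer, with $\pi^1$ uniform. Put $X=|A\cap\pi^1_{[t]}|$ and $h=|A\cap\bigcup_j\pi^j_{[t]}|$. If $0<\delta\le1$ and $0\le r\le\delta/(8D)$, then*
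$$\mathbb E\big[he^{rh-\delta X}\big]\le120\,D^2\delta^{-1}e^{4rD^2}\,\mathrm{OPT}.$$

*Proof:* Over the whole population, $\Pr[h\ge1]\le4\,\mathrm{OPT}$. It thus suffices to prove the bound $30D^2\delta^{-1}e^{4rD^2}\Pr[h\ge1]$ within each segment.

For a customer with $t\le D^2$, this follows from $h\le4D^2$.

For a customer with $t\ge n/D$ and $m=|A|\ge1$, we have $h\le m$ and $\Pr[h\ge1]\ge1/D$. By (2), $\mathbb E[e^{-\delta X}]\le e^{-\delta m/(2D)}$. The expectation is therefore at most
$$me^{-3\delta m/(8D)}\le D/\delta\le D^2\delta^{-1}\Pr[h\ge1].$$

For a logit segment, condition on the four orderings. The union of their prefixes has weight $V\le4D$, and $\Pr[h\ge1]=V/(1+V)$. Given $\xi_0$, the variable $h$ is a sum of independent Bernoulli variables with mean at most $V\xi_0$. Hence
$$\mathbb E[he^{rh}\mid\xi_0]\le e^rV\xi_0\exp\big((e^r-1)V\xi_0\big).$$
Since $r\le1/(8D)$, we have $e^r\le1.14$ and $(e^r-1)V\le0.54$. Integrating over $\xi_0$ gives
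$$\mathbb E[he^{rh}]\le\frac{1.14\,V}{0.46^2}\le6V\le30D\Pr[h\ge1].\qquad\Box$$
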